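# A Short Analysis of Non-Blocking Interpolation Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We first recall the concurrent interpolation search tree (C-IST) and give a short proof that it is linearizable and non-blocking.

We then reprove the complexity bounds of Prokopec, Brown and Alistarh. Suppose that inserted keys come from a smooth density, deletions are uniformly random, and nodes use the search tables of Mehlhorn and Tsakalidis. Then a lookup takes expected time $O(p+\log\log n)$, and an update takes expected amortized time $O(\gamma(p+\log\log n))$. Here $p$ is the number of threads and $\gamma$ bounds the average interval contention. As in the original analysis, each rebuild is charged once, however many threads help it.

The proof is self-contained and never considers the distribution of a subtree.

## 1 Introduction

The C-IST [3] is a non-blocking version of the interpolation search tree of Mehlhorn and Tsakalidis [8]. Its main guarantee, due to Prokopec, Brown and Alistarh [11], is a doubly-logarithmic running time on smooth random workloads.

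The existing proof follows the random tree level by level. It imports from [8] the mean and variance of the number of insertions into a child, applies Chebyshev's inequality, and solves a recurrence over random subtrees. It imports a second probabilistic analysis from [8] for the search inside a node.

We replace all of this with one observation. While one node stays at the top of the tree, only about $n/3$ updates take effect. Up to a small error, the key set is therefore sandwiched between two fixed samples of $\Theta(n)$ independent keys. So every interval around the search key holds its expected number of keys, up to a constant factor and a single additive error $Z$ of mean $O(p)$. Given $Z$, one deterministic calculation bounds both the depth and the searches inside nodes.

After recalling the data structure in Section 2, we present the following.

- In Section 3, we prove linearizability, wait-free lookups and lock-free updates, for both rebuilding variants.
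- In Section 4, we prove the complexity bounds (Theorem 4.3), charging each rebuild once. If a search inside a node counts as one step, a lookup costs $O(p+\log n)$ in the worst case, and $O(p+\log\log n)$ in expectation on a random workload with any density. For smooth densities, the expected bound includes the searches inside nodes. The amortized bounds for updates are $\gamma$ times larger.

We use no result of [8] or [11]. The scheduler may be adaptive, whereas [11] assumes an oblivious one. Section 5 discusses related work, and Section 6 concludes.

## 2 Non-Blocking Interpolation Search Tree

We describe the algorithm of [11], with the exact counters of its pseudocode. Where the pseudocode has a slip, such as the reversed test in line 72, we follow the accompanying text. There are $p$ asynchronous threads, and keys lie in an interval $[a,b)$. Synchronization primitives are atomic steps, and memory is not reused.

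### 2.1 Data Types

A *slot* holds a leaf with at most one key, an inner node, or a *descriptor* that points to an inner node. There is a permanent root slot, and an inner node *owns* one slot per child. The inner node in the root slot, possibly behind a descriptor, is the *top node*.

The root slot *covers* $[a,b)$. An inner node $v$ has the same cover $I(v)$ as its slot. Its immutable *separators* cut $I(v)$ into half-open intervals, which are the covers of its own slots. It also has an immutable initial size $s(v)$, a counter that starts at zero, and a status by which it can be permanently *frozen*.

Slots in the tree are changed only by DCSS, a compare-and-swap that also fails if the owner of the slot is frozen.

The *ideal tree* on $s$ keys is a leaf if $s\le1$. Otherwise it is an inner node $v$ with $s(v)=s$. Its keys are split as evenly as possible into $\max(2,\lfloor\sqrt s\rfloor)$ consecutive *groups*, and its children are the ideal trees on the groups. The least key of every group but the first is a separator. Thus $v$ has between $1$ and $\sqrt s$ separators, and each group has between $\sqrt s/2$ and $2\sqrt s$ keys.

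The search inside a node is that of [8], on which the analysis in [11] relies. For a fixed $\alpha\in[1/2,1)$, the cover is cut into $\lceil s^\alpha\rceil$ equal *cells*, and a table locates each cell among the separators. Finding the slot for $x$ takes constant time plus a scan of the separators in the cell of $x$.

An ideal tree is built from sorted keys in linear time. Indeed, a node of size $s$ costs $O(s^{\alpha-1})$ per key, and sizes along a path shrink geometrically.

### 2.2 Insertion and Deletion

An update of key $x$ makes one or more *attempts*. Each attempt starts by reading the root slot and descends through the slots that cover $x$. If it meets a descriptor, it helps that rebuild and is then abandoned.

At a leaf, a deletion that does not find $x$ returns. Otherwise the update tries to replace the leaf by a fresh ideal tree on the leaf's contents with $x$ added or removed. There are three outcomes.

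- If the slot has changed, the attempt repeats the search in its owner, rereads the slot, and continues.
- If the owner is frozen, the attempt is abandoned.
- If the DCSS succeeds, the update *commits*.

After committing, the update increments the counters on its path and then reads them from the top. At the first node $v$ whose counter is at least $s(v)/4$, if there is one, it tries to replace $v$ by a descriptor for $v$. If this succeeds, it has *announced* a rebuild of $v$, and it helps that rebuild. It then returns.

### 2.3 Partial Rebuilding

A helper first *marks* $v$. It freezes $v$, recursively marks the children, passing through descriptors, and flags $v$ as finished. Finished nodes may be skipped. The helper then builds the ideal tree on the keys below $v$ and tries once to *swap* it for the descriptor.

In the basic variant, every helper builds its own copy.

### 2.4 Collaborative Rebuilding

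In the collaborative variant, helpers agree on one new root by compare-and-swap. Each of its slots is written only while still null, and only after the corresponding separator.

In both marking and building, helpers first claim children through a shared increasing index. Each helper then sweeps over all children and completes whatever is unfinished. A helper that finds the new root frozen goes straight to the swap.

### 2.5 Lookup

A lookup descends through the slots that cover $x$, passes through descriptors without helping, and answers from the leaf it reaches.

## 3 Correctness

**Theorem 3.1 (Correctness).** *In both variants, the C-IST is a linearizable set, lookups are wait-free, and updates are lock-free.*

We need two lemmas, which also drive the complexity analysis. A node is *born* when it becomes reachable from the root slot.

**Lemma 3.2 (Freezing).** *An inner node is frozen before it leaves the tree. Every key lies in the cover of its leaf. The key set changes only at commits, as the set semantics prescribes. In particular, the initial keys of $v$ are exactly the keys that the tree holds in $I(v)$ at the birth of $v$.*

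*Proof.* Marking freezes a node before reading its slots, and ends with a sweep over all of them. By induction, once a node is finished, its whole subtree is frozen and hence immutable.

All helpers therefore compute the same ideal tree. In the collaborative variant, late writes change nothing and the final sweep leaves no null slot. A helper that stops early fails in its swap, because the new root can be frozen only after it has been swapped in. So a successful swap replaces a frozen subtree by a fresh ideal tree on the same keys.

Inner nodes leave the tree only in swaps. Hence every commit, announcement and swap acts on a slot that is in the tree. The last two preserve the key set, and a commit for $x$ changes the only leaf that covers $x$. All three keep keys within their covers. ∎

Each inner node occupies one slot and never returns to it once replaced, so its ancestors are fixed. Call $v$ *blocked* once a rebuild of $v$ or of an ancestor has been announced. Frozen nodes are blocked. Since attempts do not pass descriptors, **an attempt that starts after $v$ is blocked never enters $v$.**

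Let $u(v)$ be the number of commits ever made below $v$. A *path* is a sequence of nodes, each of which was at some time a child of the previous one.

**Lemma 3.3 (Budget).** *Every inner node satisfies $u(v)\le s(v)/4+p$. A path from $v$ has at most $s(v)+u(v)$ separators, and so does the subtree of $v$ at any moment.*

*Proof.* Fewer than $s(v)/4$ increments leave the counter of $v$ below $s(v)/4$. After any other commit below $v$, the thread tries to announce a rebuild of $v$ or of an ancestor before it returns. This fails only if that node is already blocked. Either way, the thread never enters $v$ again, so there are at most $p$ such commits.

Separators are drawn from the at most $s(v)+u(v)$ keys ever stored below $v$. A separator of $w$ lies in $I(w)$ and is not its left endpoint, but it is the left endpoint of every descendant's cover that contains it. Unrelated nodes of one tree have disjoint covers. So the separators being counted are distinct. ∎

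*Proof of Theorem 3.1.* Linearize an update that commits at its commit.

For the other operations, we claim that each slot read was in the tree, holding the value read, at some moment between the invocation and the read. This is clear for the root slot. For a later slot, its owner was in the tree earlier in the operation, by induction. If the owner is still there, use the moment of the read. Otherwise use the moment just before it left, when it was already frozen. Linearize the operation at the moment so obtained for its leaf. The answer is correct by Lemma 3.2.

Lookups are wait-free because Lemma 3.3 bounds their paths.

Finally, suppose that an infinite execution completes only finitely many operations. Each update commits and announces at most once, and each descriptor is swapped at most once. So eventually the tree stops changing and no more nodes are frozen. From then on, every attempt and every call to help is finite. A new attempt enters no frozen node, so it returns, commits, or completes a swap. This is a contradiction. ∎

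## 4 Complexity Analysis

We use the two cost measures that occur in [11]. The *traversal cost* counts a search inside a node as one step, while the *full cost* counts all steps of that search. As in the proof of [11, Lemma 4.2], a rebuild is charged once, in proportion to the size of its subtree. Remark 4.9 treats work that helpers duplicate.

Number the updates $U_1,\dots,U_m$ in order of invocation. Let $c_k$ count the updates that overlap $U_k$, including $U_k$ itself. Let $\gamma$ bound the average interval contention, so that $\sum_k c_k\le\gamma m$.

**Definition 4.1 (Random workload).** Let $\mu$ be a density on $[a,b)$. A *$\mu$-random workload* starts from the ideal tree on $n_0\ge0$ independent keys from $\mu$. The types of $U_1,\dots,U_m$ are fixed in advance.

When invoked, an insertion draws its key from $\mu$. A deletion draws uniformly among the *available* keys, those in the tree and not drawn by an earlier deletion. It is invoked only when such a key exists. The scheduler may depend on the entire past.

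Let $n_j$ be $n_0$ plus the insertions minus the deletions among $U_1,\dots,U_j$. A lookup *at position $j$* reads the root slot when exactly $j$ updates have been invoked. Its key is fixed, or drawn independently of the workload.

This is [11, Definition 4.3] with the concurrency spelled out. As there, every deletion removes a key.

**Definition 4.2 (Smoothness [8]).** The density $\mu$ is *smooth* for $\alpha$ if there is a constant $\beta$ such that $\mu(J)\le\beta\mu(I)/\sqrt s$ for all integers $s\ge1$ and all intervals $J\subseteq I\subseteq[a,b)$ with $\operatorname{length}(J)\le\operatorname{length}(I)/\lceil s^\alpha\rceil$.

Hidden constants depend only on $\alpha$ and $\beta$, and logarithms are taken to be at least $1$.

**Theorem 4.3 (Complexity).** *Run $m$ updates on an initially ideal, possibly empty, C-IST, and charge each rebuild once.*

1. *For all keys and schedules, a lookup that starts with $n$ keys in the tree has traversal cost $O(p+\log n)$. If the tree never exceeds $n$ keys, the updates have total traversal cost $O(\gamma m(p+\log n))$.*
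2. *In a $\mu$-random workload, a lookup at position $j$ has expected traversal cost $O(p+\log\log n_j)$. If all $n_j\le n$, the updates have expected total traversal cost $O(\gamma m(p+\log\log n))$.*
3. *If $\mu$ is smooth for $\alpha$, the bounds of part 2 hold for the full cost.*

To treat both measures at once, we give each slot a *price*. For the traversal cost, and for the root slot, the price is $1$. Otherwise it is $1$ plus the number of the owner's separators in the cells that meet the slot's cover. Finding and reading a slot costs at most a constant times its price, for every key that it covers. The price of a path is the sum over its slots.

We begin with two lemmas that hold for all inputs.

**Lemma 4.4 (Halving).** *A path from $v$ consists of a head, along which $s(\cdot)$ at least halves at each step, and a tail of price $O(p)$. Hence it has $O(p+\log s(v))$ nodes and price $O(p+\sqrt{s(v)})$. If $r$ is the top node when the tree has $n$ keys, then*

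$$u(r)\le (n+4p)/3\qquad\text{and}\qquad s(r)\le 4(n+p)/3. \tag{1}$$

*Proof.* The keys of a child of $w$ come from one group of $w$ or from commits below $w$. With $s=s(w)$, the child's initial size is thus at most $2\sqrt s+s/4+p$. This is at most $s/2$ when $s\ge100p$.

Start the tail at the first node with $s<100p$. By Lemma 3.3, the tail has $O(p)$ separators and hence price $O(p)$. A head node contributes $O(\sqrt s)$, and these terms form a geometric series.

Finally, (1) follows from $s(r)\le n+u(r)$ and $u(r)\le s(r)/4+p$. ∎

**Lemma 4.5 (Charging).** *Let $T_k$ be the price of the path of the last attempt of $U_k$, and let $h_k=\min(p,c_k)$. The updates have total cost $O\big(\sum_k h_k(T_k+p)\big)$.*

*Proof.* Apart from rereads and rebuilding, the last attempt of $U_k$ costs $O(T_k)$, including its work on counters. At most $h_k$ threads run updates that overlap $U_k$. Three kinds of cost remain.

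*Rereads.* A reread is caused by a commit of some overlapping $U_k$ in the same slot, so it costs $O(T_k)$. That commit causes at most one reread per thread.

*Rebuilds.* If a rebuild of $v$ is announced, then $s(v)\le4u(v)$. By Lemma 3.3, the rebuild costs $O(u(v))$. Counting each commit once per node on its path gives $\sum_v u(v)\le\sum_k T_k$.

*Abandoned attempts.* Such an attempt meets the descriptor of some $v$, or enters $v$ and finds a node frozen by the rebuild of $v$. Charge it to the update $U_k$ that announced this rebuild.

Once any helper has tried the swap, either the descriptor is gone or its slot's owner is blocked. No attempt that starts later meets the descriptor. So each thread makes at most one attempt of the first kind, and it starts before $U_k$ returns. An attempt of the second kind is in progress at the announcement. Both kinds overlap $U_k$, so at most $2h_k$ attempts are charged to it.

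Each of these attempts follows the path of $U_k$ down to $v$. By Lemma 4.4, its price is $T_k+O(p+\sqrt{s(v)})$. The last term is absorbed by the costs above, because

$$h_k\sqrt{s(v)}\le h_k^2+s(v)\le ph_k+4u(v).\qquad∎$$

We now state the one property of the input that the doubly-logarithmic bound needs. Given a key $x$ and a number $n$, call a set $S$ *$Z$-fair* if

$$\tfrac16\,n\mu(I)-Z\;\le\;|S\cap I|\;\le\;4n\mu(I)+Z\qquad\text{for every interval } I\ni x.$$

Adding or removing one key increases the required $Z$ by at most $1$.

**Lemma 4.6 (Fair Paths).** *Consider the path of a search for $x$ from a top node $r$. Let $Z\ge1$, and suppose that the key set of the tree was $Z$-fair at the birth of each inner node on the path. Then the path has price $O(p+\log\log s(r)+\sqrt Z)$ for the traversal cost. If $\mu$ is smooth for $\alpha$, the same holds for the full cost.*

*Proof.* Let $v$ be an inner node on the path, let $s=s(v)$, and let $J$ be the cover of its slot for $x$. At the birth of $v$, the interval $I(v)$ held $s$ keys and $J$ held at most $2\sqrt s$. By the lower bound in fairness,

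$$n\mu(I(v))=O(s+Z),\qquad n\mu(J)=O(\sqrt s+Z).$$

The next node on the path has cover $J$. By the upper bound in fairness, **its initial size is $O(\sqrt s+Z)$.**

Extend $J$ to a union $J'$ of whole cells, which adds at most two cells. If $\mu$ is smooth, then

$$n\mu(J')\le n\mu(J)+2\beta\,n\mu(I(v))/\sqrt s=O(\sqrt s+Z).$$

So $J'$ held $O(\sqrt s+Z)$ keys at the birth of $v$. Consecutive separators enclose a group of at least $\sqrt s/2$ keys, so **the slot has price $O(1+Z/\sqrt s)$.** For the traversal cost, this bound is trivial and needs no smoothness.

By Lemma 4.4, it remains to sum over the head, where sizes at least halve.

- A node with $s\ge Z^2$ contributes $O(1)$, and its successor has size $O(\sqrt s)$. There are $O(\log\log s(r))$ such nodes.
- A node with $Z\le s<Z^2$ contributes $O(Z/\sqrt s)$.
- A node with $s<Z$ contributes $O(\sqrt s)$.

The last two cases give geometric series, each with sum $O(\sqrt Z)$. ∎

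It remains to show that random key sets are fair. The shape of the tree plays no part in this.

**Lemma 4.7 (Samples).** *Fix $x$, and let $X$ consist of $k$ independent keys from $\mu$. There is a random $Y\ge0$ with $\mathbb E Y=O(1)$ such that, for all intervals $I\ni x$,*

$$k\mu(I)/2-Y\le|X\cap I|\le2k\mu(I)+Y.$$

*Proof.* Cut $I$ at $x$. By symmetry, it suffices to treat intervals with left endpoint $x$. Take a nested chain of these with expected counts $t=0,1,2,\dots$, ending with $[x,b)$, whose expected count may be fractional. Up to null sets, every other interval lies between two consecutive ones, which costs an additive $2$ in $Y$.

A binomial count $N$ of mean $t$ satisfies $\mathbb E e^{\lambda N}\le\exp(t(e^\lambda-1))$. Taking $\lambda=\pm1$ gives

$$\mathbb E\,e^{N-2t}\le e^{-t/8},\qquad \mathbb E\,e^{t/2-N}\le e^{-t/8}.$$

Since $y\le e^y$, we may take $Y=2+\sum\,(e^{N-2t}+e^{t/2-N})$, summed over the chain. Its mean is $O(1)$. ∎

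Let $A_i$ be the set that results from applying $U_1,\dots,U_i$ in order, so that $|A_i|=n_i$. In a random workload, every update commits before it returns. Hence, when $i$ updates have been invoked, at least $i-p$ have committed, and the key set of the tree differs from $A_i$ in at most $p$ keys.

**Lemma 4.8 (Sandwich).** *In a $\mu$-random workload, fix $j$ and put $n=n_j$. Let $x$ be a fixed key or the key of $U_{j+1}$. There is a random $W\ge0$ with $\mathbb E W=O(p)$ such that $A_i$ is $W$-fair for all $i$ in the window $|i-j|\le n/3$.*

*Proof.* First consider the sequential workload with the same types. Its sets $B_i$ evolve like the $A_i$, except that a deletion draws uniformly from all of $B_i$.

If keys are named by their order of arrival, the choices of the deletions are independent of the key values. Condition on these choices and on the value of $x$. The other keys remain independent with density $\mu$.

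Let $B^-$ and $B^+$ be the intersection and the union of the sets $B_i\setminus\{x\}$ over the window. Each is a sample of fixed size, and

$$B^-\subseteq B_i\subseteq B^+\cup\{x\},\qquad |B^-|\ge n/3-1,\qquad |B^+|\le2n.$$

Apply Lemma 4.7 to both samples, obtaining $Y^-$ and $Y^+$. Every $B_i$ in the window is then $(Y^-+Y^++1)$-fair.

The concurrent workload differs only in that a deletion cannot draw the at most $p$ keys whose insertion is pending. We couple the two workloads by pairing the keys of $A_i$ with those of $B_i$. Initial and inserted keys are shared, and each is paired with itself.

For a deletion, remove a uniformly random pair $(y,z)$, and delete $z$ from $B_i$. If $y$ is available, delete it from $A_i$. Otherwise *redraw*: delete a uniformly random available key $y'$ from $A_i$, and let $y$ replace $y'$ in its pair. By symmetry, both deletions have the required distribution given the past.

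Let $D_i$ count the pairs with unequal entries. A deletion removes such a pair with probability $D_i/n_i$. It creates one only by a redraw, which has probability at most $p/n_i$. Thus

$$\mathbb E D_{i+1}\le(1-1/n_i)\,\mathbb E D_i+p/n_i,$$

and $\mathbb E D_i\le p$ by induction. The window spans at most $2n/3$ updates, with $n_i\ge2n/3$ throughout, so it contains at most $p$ redraws in expectation. The maximum $D$ of $D_i$ over the window therefore has mean at most $2p$.

Take $W=Y^-+Y^++1+D$, unless $x$ is the key of a deletion and differs between the two workloads. That event has probability at most $(\mathbb E D_j+p)/n\le2p/n$. On it, take $W=2n$, which always suffices. ∎

*Proof of Theorem 4.3.* Part 1 follows from Lemmas 4.4 and 4.5.

For parts 2 and 3, take $j$, $x$ and $W$ as in Lemma 4.8. Consider a lookup or attempt for $x$ that starts when between $j$ and $j+c$ updates have been invoked. The tree then has at most $n_j+c+p$ keys. Let $r$ be its top node. If there is none, the root slot holds a leaf: a lookup ends at once, and for an attempt we use its last read of the root slot as its start.

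Every inner node on the path is born while $r$ is in the tree. All commits in that period are below $r$, so by (1) there are at most $n_j/3+O(p+c)$ of them. Each birth therefore occurs when the number of invoked updates is within $n_j/3+O(p+c)$ of $j$.

At each birth, the key set thus differs in $O(p+c)$ keys from some $A_i$ in the window. It is $Z$-fair for $Z=W+K(p+c)$, where $K\ge1$ is a constant. Since $s(r)=O(n_j+Z)$, Lemma 4.6 bounds the price of the path by

$$O\big(p+\log\log n_j+\sqrt Z\big). \tag{2}$$

For a lookup, condition on its key and take $c=0$. Then $\mathbb E\sqrt Z\le\mathbb E Z=O(p)$, as required.

For the last attempt of $U_k$, take $j=k-1$ and $c=c_k$, and write $Z_k$ for the resulting $Z$. We have $h_k\sqrt{Z_k}\le h_k^2+Z_k\le pc_k+Z_k$. By (2) and Lemma 4.5, the total cost is

$$O\Big(\sum_k c_k\,(p+\log\log n)+\sum_k Z_k\Big).$$

The theorem follows, since $\sum_k c_k\le\gamma m$ and $\sum_k\mathbb E Z_k=O(pm+\gamma m)$. ∎

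**Remark 4.9 (Duplicated work).** In the basic variant, one may prefer to count the steps of every helper. The proof of Lemma 4.5 shows that at most $h_k$ threads run the rebuild announced by $U_k$, each once. If $\gamma$ bounds every $c_k$, that lemma therefore holds with $\min(p,\gamma)$ in place of $h_k$, and Theorem 4.3 follows with all helpers counted.

If $\gamma$ bounds only the average, the convention of [11] is necessary for part 1. Take the ideal tree on $n=2^{2^L}$ keys, let $p=\log_2 n$, and reinsert the keys in increasing order. The $t$-th reinsertion rebuilds a node of the largest size $s\ge4$ on its path for which $s/4$ divides $t$. So each of these sizes is rebuilt $\Theta(n/s)$ times.

Whenever $s\ge p^2$, let all other threads help, by deleting absent keys in the cover of that node. This happens $O(n/p^2)$ times, so $m=O(n)$ and $\gamma=O(1)$. Yet the helpers take $\Omega(n\log n\log\log n)$ steps.

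## 5 Related Work

Interpolation search goes back to Peterson [10]. The sequential tree, the notion of smoothness and the random workload are due to Mehlhorn and Tsakalidis [8]. Andersson and Mattsson [2] and Kaporis et al. [6] obtain stronger sequential guarantees with different structures. Aksenov et al. [1] give a parallel-batched tree and rely on [8] for its expected search time.

The closest work is [11], which analyzes the C-IST of [3]. Theorem 3.1 collects the results of its Section 3, and Theorem 4.3 corresponds to its Lemmas 4.1, 4.2, 4.6 and 4.8. We keep its freezing argument. We also keep the halving argument and the payment of rebuilds by counter increments, both of which come from [8].

Charging failed attempts to concurrent updates is standard [5, 11]. Linearizing a lookup at an earlier moment is the hindsight technique of O'Hearn et al. [9]. That random deletions preserve randomness is classical [7, 8].

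Demaine, Jones and Pătraşcu [4] earlier analyzed interpolation search through a deterministic property of the keys. They use the ratio of the largest to the smallest gap, for a structure of their own. Our condition is local to the search key and tolerates an additive error, which lets it absorb concurrent updates. We are not aware of an earlier analysis of the interpolation search tree along the lines of Lemmas 4.6 and 4.8.

## 6 Conclusion

We reproved the correctness and complexity guarantees of the C-IST, under the cost accounting of its original analysis. The algorithm enters the doubly-logarithmic bound through the shape of ideal nodes and the budget $u(v)\le s(v)/4+p$. Randomness enters only through counts of keys in intervals around the search key. Separating the two removes the need to study random subtrees.
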